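\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\begin{document}

\title[Transformers in near-optimal controllers]{Non-planar RC networks: From genus to the number of transformers in near-optimal controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pates showed that a natural $H_\infty$ problem for a strictly lossy planar RC network is solved by a network of resistors, attached through $1:1$ isolating transformers. We determine how many further single-core transformers are needed in the worst case when planarity is dropped. For a connected graph with $m$ edges and genus $g$, the answer is a graph invariant $\tau$ with $g\leq\tau\leq2g$. Our main result is that this lower bound survives approximation. For small $\varepsilon$, every graph of bounded degree carries an RC network for which any RLCT controller within a factor $1+\varepsilon$ of optimal has at least $\tau-O(\sqrt{\varepsilon}\,m)$ transformers, however many resistors, inductors and capacitors it uses. Without the degree bound the error term gains a factor $\sqrt{\log(1/\varepsilon)}$. A construction on $6$-regular expanders shows that the order $\sqrt{\varepsilon}\,m$ cannot be improved.
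\end{abstract}

\maketitle

\section{Introduction}

How many transformers does it take to control an RC network well? Pates \cite{Pat22}, extending work with Bergeling and Rantzer \cite{PBR19}, found an explicit $H_\infty$ optimal control law for lossy networks with one type of storage element. For a planar RC network it can be built by inspection. One removes the capacitors, draws the electrical dual of what is left, and attaches it to the driving points through $1:1$ transformers \cite[Example 3]{Pat22}. For non-planar networks, Pates notes only that more transformers may be required. Non-planar models arise as soon as heat is conducted in three dimensions, and transformers are awkward to realise in many physical domains, so it matters how far this construction can be pushed.

Exact duality is well understood. Whitney proved that only planar graphs have duals \cite{Whi32}, and Bloch used ideal transformers to build duals of non-planar circuits \cite{Blo46}. Edmonds \cite{Edm65} and Abrams and Slilaty \cite{AS06} extended Whitney's criterion to surfaces and pseudosurfaces. The role of graph duality in the synthesis of resistive multiports is discussed by Weinberg \cite{Wei77}.

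These results do not settle the control question. An $H_\infty$ optimal controller need not be unique, and a designer will accept one that is nearly optimal. Such a controller need not be a dual of the process at all. It may be dynamic, and it may have any number of internal nodes, wired in any way. We are not aware of an earlier lower bound on the number of transformers it must contain.

We give such a bound. To each connected graph $\Gamma$, with $m$ edges and orientable genus $g$, we attach an integer $\tau(\Gamma)$ between $g$ and $2g$. Leaving aside the isolating transformers, $\tau(\Gamma)$ single-core transformers suffice for optimal control of every strictly lossy RC network built on $\Gamma$ (Theorem~\ref{thm:1}). Conversely, if the degrees are bounded and $\varepsilon$ is small, there is an explicit network on $\Gamma$ for which every controller made of resistors, inductors, capacitors and transformers (RLCT) needs at least
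\[
\tau(\Gamma)-O(\sqrt{\varepsilon}\,m)
\]
transformers to come within a factor $1+\varepsilon$ of the optimum (Theorem~\ref{thm:2}). For arbitrary degrees we lose a factor $\sqrt{\log(1/\varepsilon)}$ in the error term. On some $6$-regular graphs, a saving of order $\sqrt{\varepsilon}\,m$ is actually available (Theorem~\ref{thm:3}).

Section~\ref{sec:3} introduces $\tau$. Its relation to the genus is a variation on the classical arguments cited above. Section~\ref{sec:4} treats the control problem. The main step there is to round an arbitrary near-optimal controller to an exact combinatorial object, by matching its terminals in the effective resistance metric.

\section{Notation}

The Euclidean norm is written $|\cdot|$ and the induced matrix norm $\|\cdot\|$. Graphs are finite and oriented. For a graph $H$, the row space of the vertex--edge incidence matrix is $\cV(H)$, and its orthogonal complement is $\cZ(H)$. These are the edge voltages and the edge currents allowed by Kirchhoff's laws. We put $\rank H=\dim\cV(H)$, which is the number of vertices minus the number of components.

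Throughout, $\Gamma$ is a connected loopless graph with $n$ vertices, $m\geq1$ edges, maximum degree $\Delta$ and orientable genus $g(\Gamma)$. The orthogonal projections of $\R^m$ onto $\cV(\Gamma)$ and $\cZ(\Gamma)$ are $P$ and $Q=I-P$.

In a connected resistor network with Laplacian $L$, a potential $\phi$ dissipates power $\cE(\phi)=\phi\T L\phi$. A vector $\chi$ of injected currents with zero sum dissipates
\[
E(\chi)=\chi\T L^{\dagger}\chi=\max_{\cE(\phi)=1}(\chi\T\phi)^2,
\]
where $L^\dagger$ is the pseudo-inverse. The effective resistance between nodes $\xi$ and $\zeta$ is $R(\xi,\zeta)=E(1_\xi-1_\zeta)$. It is a metric \cite{KR93}. If $\phi_1,\phi_2,\ldots$ are orthonormal with respect to $\cE$, then Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_j\bigl(\phi_j(\xi)-\phi_j(\zeta)\bigr)^2\leq R(\xi,\zeta),
\end{equation}
with equality if their span contains $L^\dagger(1_\xi-1_\zeta)$.

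\section{Duals of Non-planar Networks}\label{sec:3}

This section fixes what is being counted, and introduces the invariant that does the counting.

\subsection{Preliminaries on Networks and Transformers}

An RC network is \emph{built on} $\Gamma$ if it arises by replacing each edge of $\Gamma$ with a short circuit, an open circuit, or a series--parallel connection of resistors, capacitors and driving points.

A \emph{transformer} is an ideal single-core transformer with any number of windings. If the windings have real turns $n_k$, their voltages and currents satisfy
\[
v_k=n_k\nu\quad\text{for some common }\nu,\qquad\sum_kn_ki_k=0.
\]
Our lower bounds therefore apply to two-winding transformers in particular. As in \cite{Pat22}, a controller is attached to each driving point through a $1:1$ isolating transformer. These are not counted. Every other transformer is.

\subsection{Subduals and Genus}

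Call a graph $H$ with the same edge set as $\Gamma$ a \emph{subdual} of $\Gamma$ if $\cV(H)\subseteq\cZ(\Gamma)$. Loops are allowed in $H$. This is an oriented form of the algebraic duals of \cite{AS06}. Define
\[
\tau(\Gamma)=\dim\cZ(\Gamma)-\max\{\rank H:H\text{ is a subdual of }\Gamma\}.
\]
The same definition applies to graphs that are disconnected or have loops.

Subduals can be encoded by permutations. Give each edge $e$ two formal \emph{terminals} $e^+$ and $e^-$, and for a function $\phi$ on the terminals set $(d\phi)_e=\phi(e^+)-\phi(e^-)$. For a vertex $a$ of $\Gamma$, let $X_a$ contain $e^+$ for each edge leaving $a$ and $e^-$ for each edge entering $a$. Let $Y_a$ contain the opposite terminals of these edges. The row $b_a$ of the incidence matrix of $\Gamma$ then satisfies
\begin{equation}\label{eq:star}
b_a\T d\phi=\sum_{\xi\in X_a}\phi(\xi)-\sum_{\zeta\in Y_a}\phi(\zeta).
\end{equation}
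The sets $X_a$ partition the $2m$ terminals, and so do the sets $Y_a$. A \emph{wiring} is a permutation $\pi$ of the terminals with $\pi(X_a)=Y_a$ for all $a$. Let $H_\pi$ be the graph whose vertices are the cycles of $\pi$, with $e$ running from the cycle of $e^+$ to the cycle of $e^-$. If $\phi$ is constant on cycles then \eqref{eq:star} vanishes, so $H_\pi$ is a subdual.

\begin{proposition}\label{prop:1}
The invariant $\tau$ has the following properties.
\begin{enumerate}[(i)]
\item $g(\Gamma)\leq\tau(\Gamma)\leq2g(\Gamma)$.
\item If the shortest cycle of $\Gamma$ has length $\ell$, then $\tau(\Gamma)\geq\dim\cZ(\Gamma)+1-2m/\ell$.
\item Deleting, contracting, subdividing or doubling an edge of any graph does not increase $\tau$.
\end{enumerate}
\end{proposition}

\begin{example}
The complete graph $K_n$, $n\geq3$, has genus $\lceil(n-3)(n-4)/12\rceil$ by the Ringel--Youngs theorem (see \cite{MT01}). Parts (i) and (ii) give
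\[
\tfrac16(n-3)(n-4)\leq\tau(K_n)<\tfrac16(n-3)(n-4)+2.
\]
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
(i) The geometric dual of a cellular embedding of genus $g=g(\Gamma)$ is a subdual, since oriented face boundaries lie in $\cZ(\Gamma)$. By Euler's formula its rank is $m-n+1-2g$. Hence $\tau(\Gamma)\leq2g$.

For the other inequality, take a subdual $H$ of maximum rank and place the terminals at the ends of its edges. Applying \eqref{eq:star} to the indicator of a vertex of $H$ shows that this vertex holds equally many members of $X_a$ and $Y_a$. So there is a wiring $\pi$ that keeps each terminal at its vertex. Then $\cV(H)\subseteq\cV(H_\pi)$, and $H_\pi$ also has maximum rank.

At each vertex $a$, the map $\pi:X_a\to Y_a$ permutes the edges incident with $a$. Split $a$ into one vertex for each cycle of this permutation. This gives a graph with $n'$ vertices, $k$ components, and a cyclic order of the edges at each vertex. These orders define orientable embeddings of the components \cite{MT01}, of total genus $g'$, say. The faces are the cycles of $\pi$, and the geometric dual is $H_\pi$. Euler's formula gives $\rank H_\pi=m-n'+k-2g'$, so
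\[
\tau(\Gamma)=2g'+h,\qquad h=n'-n-k+1.
\]
We recover $\Gamma$ by $n'-n$ identifications of vertices. Perform first $k-1$ that join different components. These need no new handles. Each of the remaining $h$ needs at most one. Thus $g(\Gamma)\leq g'+h\leq\tau(\Gamma)$.

(ii) Each non-zero row of the incidence matrix of a subdual lies in $\cZ(\Gamma)$, so it has at least $\ell$ non-zero entries. There are at most $2m/\ell$ such rows and they sum to zero. The rank is therefore at most $2m/\ell-1$.

(iii) When $e$ is deleted, contracted, subdivided or doubled, respectively contract, delete, double or subdivide $e$ in a subdual $H$. The space $\cZ$ of the graph and its subspace $\cV(H)$ then undergo the same operation. In the four cases this is restriction to vectors vanishing at $e$, removal of the coordinate $e$, duplication of that coordinate, and its replacement by two coordinates with the same sum. None of these increases the codimension.
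\end{proof}

\section{Optimal Control with Few Transformers}\label{sec:4}

We study the following problem, taken from \cite[Problem 3]{Pat22}.

\begin{problem}\label{prob:1}
For the process
\[
\tfrac{d}{dt}x=Ax+Bu+w,\quad x(0)=0,\qquad y=Cx+Du,
\]
find a stabilising control law $u=-K(s)y$ that minimises $\gamma(K)=\|T_{zw}\|_{H_\infty}$, where $T_{zw}$ is the closed loop transfer function from $w$ to $z=(y,u)$.
\end{problem}

Write $\gamma^*$ for the optimal value over all such control laws, and put $G(s)=C(sI-A)^{-1}B+D$. By \cite[Theorem 2]{Pat22}, the driving points of an RC network can be split into two groups so that, with $u=(v_1,i_2)$ and $y=(i_1,v_2)$, it has a realisation
\[
A=A\T,\quad B=\begin{bmatrix}B_1&B_2\end{bmatrix},\quad C=\begin{bmatrix}-B_1\T\\B_2\T\end{bmatrix},\quad D=\begin{bmatrix}D_{11}&D_{12}\\-D_{12}\T&D_{22}\end{bmatrix},
\]
where $D_{22}$ and $\left[\begin{smallmatrix}-A&B_1\\B_1\T&D_{11}\end{smallmatrix}\right]$ are symmetric positive semi-definite. We call the network \emph{strictly lossy} if the last matrix is positive definite. In that case $K=G(0)\T$ is optimal \cite[Theorem 5, its proof, and the remark following its statement]{Pat22}. An \emph{RLCT controller} is a stabilising control law implemented by attaching an RLCT network to the driving points.

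\subsection{Synthesis of an Optimal Controller}

The planar construction extends to any graph, with one transformer for each dimension that a subdual misses. Using transformers to supply missing Kirchhoff constraints is an old idea \cite{Blo46}.

\begin{theorem}\label{thm:1}
Every strictly lossy RC network built on $\Gamma$ has an optimal controller made of resistors and at most $\tau(\Gamma)$ transformers, in which all turns equal $\pm1$.
\end{theorem}

\begin{proof}
Remove the capacitors, and let $\Gamma'$ be the graph whose edges are the resistors and driving points. The pairs $(i,v)$ of driving point currents and voltages of this resistor network form the steady state relation $y=G(0)u$, which we call $\mathcal{R}$.

Proposition~\ref{prop:1}(iii) gives $\tau(\Gamma')\leq\tau(\Gamma)$. Take a subdual $H$ of $\Gamma'$ of maximum rank. Signed cycles span $\cZ(\Gamma')$, so we can choose $\tau(\Gamma')$ of them, $n^{(1)},n^{(2)},\ldots$, which together with $\cV(H)$ span $\cZ(\Gamma')$. On the edge $e$ of $H$, place a driving point if $e$ was a driving point, and a resistance $1/r$ if $e$ was a resistance $r$. Whenever $n^{(j)}_e\neq0$, add in series a winding of the $j$-th transformer with $n^{(j)}_e$ turns.

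Kirchhoff's laws and the transformer laws now say exactly that the voltages of the resistors and driving points lie in $\cV(H)+\operatorname{span}\{n^{(j)}\}=\cZ(\Gamma')$, and that their currents lie in the orthogonal complement $\cV(\Gamma')$. So the new network has the equations of the old one with currents and voltages interchanged. Attaching it to the process imposes $(v,-i)\in\mathcal{R}$. With $\Sigma=\operatorname{diag}(I,-I)$ this reads $\Sigma u=-G(0)\Sigma y$. Since $\Sigma G(0)\Sigma=G(0)\T$, this is the optimal control law.
\end{proof}

\subsection{A Lower Bound for Near-optimal Controllers}

Fix $0<\rho<1$. Replace each edge of $\Gamma$ with two parallel branches. One is a resistance $1/\rho-\rho$, and the other is a driving point in series with a resistance $\rho$. Across every resistance $r$ place a capacitance $1/r$. Call the result $N_\rho(\Gamma)$. Its impedance is
\[
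G(s)=\frac{Z}{s+1},\qquad Z=\rho I+(\rho^{-1}-\rho)P=\rho Q+\rho^{-1}P.
\]
It is strictly lossy, with $A=-I$, $B=C=Z^{1/2}$ and $D=0$ (all the inputs are currents). A controller with admittance $K$ gives
\begin{equation}\label{eq:tzw}
T_{zw}(s)=\begin{bmatrix}I\\-K(s)\end{bmatrix}\bigl((s+1)I+ZK(s)\bigr)^{-1}Z^{1/2}.
\end{equation}
Setting $K=Z$ shows that $\gamma^*=\sqrt{\rho/(1+\rho^2)}$. The following is our main result.

\begin{theorem}\label{thm:2}
Let $\varepsilon\geq0$ and $0<\rho<1$, and suppose that $\theta=\rho+\sqrt{2\varepsilon}\leq1$. If an RLCT controller for $N_\rho(\Gamma)$ has $c$ transformers and achieves $\gamma(K)\leq(1+\varepsilon)\gamma^*$, then
\[
c\geq\tau(\Gamma)-20\,\theta\,m\sqrt{1+\ln\min\{\Delta,1/\theta\}}.
\]
\end{theorem}

We record some consequences first. The proofs close the subsection.

\begin{remark}\label{rem:exact}
For sufficiently small $\rho$ and $\varepsilon$, depending on $\Gamma$, the error term is less than one, and so $c\geq\tau(\Gamma)$. The number of transformers in Theorem~\ref{thm:1} is thus the best possible for every $\Gamma$.
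\end{remark}

\begin{example}
Let $\Gamma$ be the $k\times k\times k$ grid, $k\geq2$, as used to model heat conduction in a solid. Here $m=3k^2(k-1)$, $\Delta\leq6$, and $\tau(\Gamma)\geq m/2-k^3+2$ by Proposition~\ref{prop:1}(ii). For $\varepsilon=10^{-6}$ and small $\rho$ the error term is below $0.051m$, so $c\geq k^3/3-2k^2$. For the two-dimensional grid no transformers are needed.
\end{example}

A single tolerance also works for all graphs and all transformer budgets.

\begin{corollary}\label{cor:1}
Suppose that every strictly lossy RC network built on $\Gamma$ has an RLCT controller with at most $c$ transformers and $\gamma(K)\leq(1+10^{-9})\gamma^*$. Then $\Gamma$ can be drawn on a surface, possibly non-orientable, whose genus is bounded in terms of $c$ alone. If $c=0$, then $\Gamma$ is planar.
\end{corollary}

\begin{remark}
The constants have not been optimised. Some restriction on $\varepsilon$ is unavoidable, since by \eqref{eq:tzw} the unit resistors $K=I$ achieve $\gamma(K)\leq\sqrt2\,\gamma^*$ on $N_\rho(\Gamma)$.
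\end{remark}

The idea behind Theorem~\ref{thm:2} is that a good controller must pass current cheaply from the terminals $X_a$ to the terminals $Y_a$. We use this to find a wiring whose steps have small effective resistance. The tool is the next lemma, whose proof combines a path decomposition with the trace argument behind Foster's theorem \cite{Fos49}.

\begin{lemma}\label{lem:1}
Let $\xi_1,\ldots,\xi_k$ and $\zeta_1,\ldots,\zeta_k$ be nodes of a connected resistor network, not necessarily distinct, and let $\chi=\sum_j(1_{\xi_j}-1_{\zeta_j})$. For each integer $0\leq k_0\leq k$, one can match $k-k_0$ entries of the first list with entries of the second so that the effective resistances of the matched pairs sum to at most
\[
E(\chi)\sum_{j=k_0+1}^{k}\frac2j.
\]
\end{lemma}

\begin{proof}
Let $k>k_0$ and write $E=E(\chi)$. We show that for every $\alpha\geq0$ there are entries $\xi$ and $\zeta$ of the two lists with
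\begin{equation}\label{eq:step}
R(\xi,\zeta)+\alpha E(\chi-1_\xi+1_\zeta)\leq(\alpha+2/k)E.
\end{equation}
The lemma then follows by induction on $k$, taking $\alpha=\sum_{j=k_0+1}^{k-1}2/j$.

If the lists share a node, take $\xi=\zeta$. Otherwise let $\phi=L^\dagger\chi$. The current it drives has no directed cycles, so it decomposes into paths $p$ from a node $\xi(p)$ of the first list to a node $\zeta(p)$ of the second, along which $\phi$ strictly decreases. Let $f_p>0$ be the current carried by $p$, let $h_p>0$ be the drop in $\phi$ along it, and put $R_p=R(\xi(p),\zeta(p))$. Then
\[
\sum_pf_p=k,\qquad\sum_pf_ph_p=E,\qquad\sum_p\frac{f_p}{h_p}\geq\frac{k^2}{E},
\]
the last by Cauchy--Schwarz.

Write $\nabla_e$ for the difference across a resistor $e$ and $g_e$ for its conductance, so that $\sum_{p\ni e}f_p=g_e|\nabla_e\phi|$. For any potential $\psi$, Cauchy--Schwarz along each path gives
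\[
\sum_p\frac{f_p}{h_p}\bigl(\psi(\xi(p))-\psi(\zeta(p))\bigr)^2\leq\sum_pf_p\sum_{e\in p}\frac{(\nabla_e\psi)^2}{|\nabla_e\phi|}\leq\cE(\psi).
\]
Sum this over an $\cE$-orthonormal basis of the span of the potentials $L^\dagger(1_{\xi_i}-1_{\zeta_j})$, which has dimension less than $2k$. The equality case of \eqref{eq:bessel} yields $\sum_p(f_p/h_p)R_p\leq2k$. Therefore
\[
\sum_p\frac{f_p}{h_p}\Bigl((1+\alpha)R_p-2\alpha h_p-\frac{2E}{k}\Bigr)\leq2k(1+\alpha)-2\alpha k-2k=0.
\]
So the bracket is non-positive for some $p$. Since $E(\chi-1_{\xi(p)}+1_{\zeta(p)})=E-2h_p+R_p$, this is \eqref{eq:step}.
\end{proof}

The second lemma performs the rounding.

\begin{lemma}\label{lem:2}
Place the $2m$ terminals of $\Gamma$ at nodes of a connected resistor network. Let $0<t<1$ and $\Lambda=1+\ln\min\{\Delta,1/t\}$. Suppose that
\begin{enumerate}[(a)]
\item $|Pd\phi|^2\leq2t^2\cE(\phi)$ for every potential $\phi$;
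\item $\cW$ is a space of potentials with $0<\cE(\phi)\leq2|d\phi|^2$ for all non-zero $\phi\in\cW$.
\end{enumerate}
Then $\Gamma$ has a subdual of rank at least $\dim\cW-18\,t\,m\sqrt\Lambda$.
\end{lemma}

\begin{proof}
Put $\eta=t\sqrt\Lambda$.

Step 1: Choosing a wiring. Let $a$ be a vertex of degree $k_a$, and let $\chi_a$ inject a unit current at each terminal of $X_a$ and extract one at each terminal of $Y_a$. By \eqref{eq:star}, $\chi_a\T\phi=b_a\T d\phi=b_a\T Pd\phi$. Since $|b_a|^2=k_a$, condition (a) gives $E(\chi_a)\leq2t^2k_a$. Apply Lemma~\ref{lem:1} with $k_0=\lfloor tk_a\rfloor$, noting that
\[
\sum_{j=k_0+1}^{k_a}\frac1j\leq1+\ln\frac{k_a}{k_0+1}\leq\Lambda.
\]
Complete the matching arbitrarily to a bijection $X_a\to Y_a$, and call the added pairs \emph{bad}. These bijections form a wiring $\pi$. As $\sum_ak_a=2m$, at most $2tm$ steps $\xi\mapsto\pi(\xi)$ are bad, and the effective resistances of the other steps sum to at most $8\Lambda t^2m=8\eta^2m$.

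Step 2: Cutting the cycles into short pieces. Run through the terminals of each cycle of $\pi$ in order, from an arbitrary start. Begin a new piece whenever the next step is bad, or would take the total resistance of the steps in the current piece above $\eta$. Each cut of the second kind accounts for more than $\eta$ of resistance, and no step is counted twice. So there are at most $2tm+8\eta m\leq10\eta m$ cuts. If $\hat\xi$ denotes the first terminal of the piece containing $\xi$, the triangle inequality gives $R(\xi,\hat\xi)\leq\eta$.

Let $\hat H$ be the graph whose vertices are the pieces, with $e$ running from the piece of $e^+$ to the piece of $e^-$. We obtain $H_\pi$ from $\hat H$ by one identification of vertices per cut. Each lowers the rank by at most one, so
\begin{equation}\label{eq:cuts}
\rank H_\pi\geq\rank\hat H-10\eta m.
\end{equation}

Step 3: Counting dimensions. For a potential $\phi$, put $\hat\phi(\xi)=\phi(\hat\xi)$. The linear map $\phi\mapsto d\hat\phi$ sends $\cW$ into $\cV(\hat H)$, so its kernel in $\cW$ has dimension $r\geq\dim\cW-\rank\hat H$. Let $\phi_1,\ldots,\phi_r$ be an $\cE$-orthonormal basis of this kernel. By (b) and \eqref{eq:bessel},
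\[
r\leq2\sum_j|d\phi_j|^2=2\sum_j|d(\phi_j-\hat\phi_j)|^2\leq4\sum_\xi R(\xi,\hat\xi)\leq8\eta m,
\]
where $\xi$ runs over the $2m$ terminals. With \eqref{eq:cuts}, this shows that $\rank H_\pi\geq\dim\cW-18\eta m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Since $\tau(\Gamma)\leq m$, we may assume that $\theta<1/20$. Put $t=\theta/\sqrt{1-\theta^2}$.

Step 1: From performance to a matrix inequality. Take a real $s\geq0$ that is not a pole of $K$. Let $y\in\R^m$ and $i=K(s)y$, scaled so that $|y|^2+|i|^2=1$. By \eqref{eq:tzw}, $(y,-i)=T_{zw}(s)w$ for $w=Z^{-1/2}((s+1)y+Zi)$. Expanding,
\begin{equation}\label{eq:w}
\gamma^*w=\frac{(Qy+Pi)+\rho(Py+Qi)+s(Qy+\rho Py)}{\sqrt{1+\rho^2}}.
\end{equation}
Define $\alpha,\beta\in[0,\pi/2]$ by $\sin\alpha=|Py+Qi|$ and $\tan\beta=\rho$. Then $|Qy+Pi|=\cos\alpha$. By the maximum modulus principle $\|T_{zw}(s)\|\leq(1+\varepsilon)\gamma^*$, and so
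\[
\frac1{1+\varepsilon}\leq\gamma^*|w|\leq\cos(\alpha-\beta)+s.
\]
For small $s$ it follows that
\[
\sin\alpha\leq\sin\beta+|\sin(\alpha-\beta)|\leq\frac{\rho}{\sqrt{1+\rho^2}}+\sqrt{1-\Bigl(\frac1{1+\varepsilon}-s\Bigr)^2}.
\]
The right-hand side is strictly less than $\theta$ at $s=0$. Fix $s>0$ so small that it is still at most $\theta$, avoiding the finitely many values at which the equations of the controller network degenerate. Writing $K$ for $K(s)$, we have
\begin{equation}\label{eq:gap}
|Py|^2+|QKy|^2\leq\theta^2\bigl(|y|^2+|Ky|^2\bigr)\quad\text{for all }y\in\R^m.
\end{equation}

Step 2: The controller as a resistor network. At this $s$, each resistor, inductor and capacitor acts as a positive conductance. Let $q(\phi,\psi)$ be the sum over these elements of the conductance times the product of the differences in $\phi$ and $\psi$, and put $q(\phi)=q(\phi,\phi)$. Place $e^+$ and $e^-$ at the ends of the controller's driving point $e$. Let $\cU$ be the space of node potentials whose winding voltages obey the transformer laws.

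For each $y$, the network equations have a solution with potential $\phi_y\in\cU$, driving point voltages $d\phi_y=y$ and driving point currents $Ky$. We may take $\phi_y$ linear in $y$. Pair Kirchhoff's current law with any $\psi\in\cU$. The windings contribute nothing, and so $q(\phi_y,\psi)=(Ky)\T d\psi$. Hence $K$ is symmetric positive semi-definite, and
\begin{equation}\label{eq:dir}
q(\psi)\geq q(\phi_y)=y\T Ky\quad\text{whenever }\psi\in\cU\text{ and }d\psi=y,
\end{equation}
as one sees by expanding $q(\psi-\phi_y)\geq0$. Now set
\[
\cE(\psi)=|d\psi|^2+q(\psi)/t.
\]
This is the power dissipated when all the conductances are divided by $t$ and a unit resistor is put across each driving point.

Step 3: Condition (a). If $\lambda$ is an eigenvalue of $K$, then \eqref{eq:gap} gives $\min\{1,\lambda^2\}\leq\theta^2(1+\lambda^2)$. So $\lambda\leq t$ or $\lambda\geq1/t$. Given $\psi\in\cU$, split $d\psi=y_0+y_1$ along the eigenspaces of the small and large eigenvalues. By \eqref{eq:gap} and \eqref{eq:dir},
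\[
|Py_0|^2\leq\theta^2(1+t^2)|y_0|^2\leq t^2|d\psi|^2,\qquad|y_1|^2\leq t\,q(\psi).
\]
Therefore $|Pd\psi|^2\leq2|Py_0|^2+2|y_1|^2\leq2t^2\cE(\psi)$.

Step 4: Condition (b). The space $\{y:PKy=0\}$ has dimension at least $\dim\cZ(\Gamma)$. On this space \eqref{eq:gap} gives $|Ky|\leq t|y|$, so $|y|^2\leq\cE(\phi_y)\leq2|y|^2$. Let $\cU_0\subseteq\cU$ consist of the potentials for which every winding voltage is zero. Each transformer has one free voltage $\nu$, so $\cU_0$ has codimension at most $c$ in $\cU$. Thus
\[
\cW=\{\phi_y:PKy=0\}\cap\cU_0
\]
satisfies (b), and $\dim\cW\geq\dim\cZ(\Gamma)-c$.

Step 5: Rounding. The space $\cU_0$ consists of all potentials of the resistor network obtained by short circuiting the windings. If this network is disconnected, identify one node from each component, after shifting potentials by a constant on each component so that they vanish at these nodes. This changes neither $d\psi$ nor $\cE(\psi)$. Lemma~\ref{lem:2} now gives a subdual of rank at least $\dim\cZ(\Gamma)-c-18tm\sqrt\Lambda$. Hence $\tau(\Gamma)\leq c+18tm\sqrt\Lambda$, and the theorem follows from $\theta\leq t\leq\frac{10}{9}\theta$.
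\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Take $\varepsilon=10^{-9}$ and choose $\rho$ so that $\theta=5\cdot10^{-5}$. Then $20\theta\sqrt{1+\ln(1/\theta)}<1/300$. If $\Gamma'$ is a simple minor of $\Gamma$ with $m'$ edges, then $N_\rho(\Gamma')$ is built on $\Gamma$, so
\begin{equation}\label{eq:minor}
c\geq\tau(\Gamma')-m'/300.
\end{equation}
This also covers disconnected minors, because identifying one vertex from each component changes neither $P$ nor $\tau$. If $\Gamma$ is not planar, taking $\Gamma'=K_5$ or $K_{3,3}$ gives $c>0$.

For general $c$ we use a theorem of Robertson and Seymour \cite[1.3]{RS24}. For every $k$, a graph can be drawn on a surface of genus bounded in terms of $k$ unless it has one of the following as a minor:
\begin{enumerate}[(i)]
\item $K_{k,3}$;
\item a union of $k$ graphs, each $K_5$ or $K_{3,3}$, which all share the same $j\in\{0,1,2\}$ vertices and are otherwise disjoint, with any edge between shared vertices deleted.
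\end{enumerate}
These graphs have at most $10k$ edges. We claim that they have $\tau\geq k/8$ when $k\geq3$. Then \eqref{eq:minor} excludes them all for $k=12c+3$, as required.

For $K_{k,3}$, Proposition~\ref{prop:1}(ii) gives $\tau\geq k/2-1$. For $j=1$ we have $\tau\geq g\geq k$, since genus is additive over blocks \cite{MT01}. The case $j=0$ has the same $\tau$.

For $j=2$, draw the graph on an orientable surface of minimum genus $g$. In each of the $k$ parts choose a path between the shared vertices. These paths divide the surface into regions with $2k$ sides in total, whose Euler characteristics sum to $k-2g$. Each part stays connected when the shared vertices are removed, so it lies in the union of its path and the adjacent regions. If both sides of the path belonged to two-sided discs, the part could be drawn in a disc with the shared vertices on the boundary. This would make $K_5$ or $K_{3,3}$ planar. So at most $k$ sides belong to two-sided discs. Every other region has Euler characteristic at most a quarter of its number of sides. Hence $k-2g\leq k/2+k/4$, and $\tau\geq g\geq k/8$.
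\end{proof}

\subsection{Saving Transformers}

The square root in Theorem~\ref{thm:2} is not an artefact of the proof. On suitable graphs, a ring of small resistors does the work of many transformers.

\begin{theorem}\label{thm:3}
For each $0<\varepsilon\leq1/2$ there are arbitrarily large $6$-regular graphs $\Gamma$ with the following property. For every $0<\rho\leq\sqrt\varepsilon/5$, the network $N_\rho(\Gamma)$ has a controller with $\gamma(K)\leq(1+\varepsilon)\gamma^*$ that is made of resistors and at most
\[
\tau(\Gamma)-\sqrt\varepsilon\,m/20
\]
transformers.
\end{theorem}

\begin{remark}
For these networks, Theorems~\ref{thm:2} and~\ref{thm:3} place the largest possible saving over $\tau(\Gamma)$ between $\sqrt\varepsilon\,m/20$ and $54\sqrt\varepsilon\,m$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Put $\sigma=\sqrt\varepsilon/5$. By \cite{LPS88}, there are connected $6$-regular graphs of arbitrarily large girth whose non-zero Laplacian eigenvalues are at least $6-2\sqrt5>3/2$. Let $\Gamma$ be one with girth $\ell\geq200/\sqrt\varepsilon$. Number and orient its edges along an Euler tour. The choice of orientation affects only the polarities of the driving points.

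Step 1: The circuit. Define $L$ by $y\T Ly=\sum_j(y_{j+1}-y_j)^2$, with indices modulo $m$. The tour visits each vertex three times, so $\sum_a(b_a\T y)^2\leq3y\T Ly$. The eigenvalue bound then gives
\begin{equation}\label{eq:ring}
|Py|^2\leq2y\T Ly.
\end{equation}
Let $\cS$ be spanned by the eigenvectors of $L$ with eigenvalues at most $\sigma^2$. The eigenvalues of $L$ are $4\sin^2(\pi j/m)$, so $\dim\cS\geq\sigma m/\pi-1$. Since $2\sigma^2<1$, \eqref{eq:ring} shows that $\cS\cap\cV(\Gamma)=\{0\}$. Let $\cT=(\cS+\cV(\Gamma))^\perp$. By Proposition~\ref{prop:1}(ii),
\[
\dim\cT=\dim\cZ(\Gamma)-\dim\cS\leq\tau(\Gamma)+\frac{2m}\ell-\frac{\sigma m}\pi\leq\tau(\Gamma)-\frac{\sqrt\varepsilon\,m}{20}.
\]

Join $m$ nodes in a ring of resistances $\sigma$. Connect driving point $j$ between node $j$ and a common extra node. For each vector in a basis of $\cT$, add a transformer with windings in series with the driving points and turns given by the entries of that vector. The admittance $K$ of this circuit is the constant symmetric matrix with
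\[
y\T Ky=\frac1\sigma\min_{\nu\in\cT}\,(y-\nu)\T L(y-\nu).
\]

Step 2: The spectrum of $K$. Since $\cT\subseteq\cZ(\Gamma)$, \eqref{eq:ring} gives $y\T Ky\geq|Py|^2/(2\sigma)$ for all $y$. On the orthogonal sum $\cS\oplus\cT$ we have $y\T Ky\leq\sigma|y|^2$. So $K$ has $\dim\cZ(\Gamma)$ eigenvalues at most $\sigma$, and the rest are at least $1/(2\sigma)$. Let $Q'$ and $P'$ be the spectral projections for the small and large eigenvalues. The first inequality gives $\|PQ'\|\leq\sqrt2\sigma$. As $Q$ and $Q'$ have equal rank,
\[
\|P-P'\|=\|Q-Q'\|=\|PQ'\|\leq\sqrt2\sigma.
\]
If $i=Ky$ and $|y|^2+|i|^2=1$, then $|P'y|\leq2\sigma|i|$ and $|Q'i|\leq\sigma|y|$. Hence
\[
\sin\alpha=|Py+Qi|=\bigl(|Py|^2+|Qi|^2\bigr)^{1/2}\leq(2+\sqrt2)\sigma.
\]

Step 3: Performance. As in \cite{PBR19,Pat22}, the worst frequency is zero. Indeed, with the positive definite matrix $X=I+Z^{1/2}KZ^{1/2}$, the closed loop is $\frac{d}{dt}x=-Xx+w$. So it is stable, $T_{zw}(s)=T_{zw}(0)X(sI+X)^{-1}$, and $\gamma(K)=\|T_{zw}(0)\|$.

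Equation \eqref{eq:w} at $s=0$ gives $\gamma^*|w|\geq\cos(\alpha+\beta)$, where $\tan\beta=\rho$. Here $\alpha+\beta<\pi/2$ and $\sin(\alpha+\beta)\leq(2+\sqrt2)\sigma+\rho\leq\sqrt\varepsilon$. Therefore
\[
\gamma(K)\leq\frac{\gamma^*}{\sqrt{1-\varepsilon}}\leq(1+\varepsilon)\gamma^*,
\]
where the last step uses $\varepsilon\leq1/2$.
\end{proof}

\section{Conclusions}

For Problem~\ref{prob:1} on strictly lossy RC networks, counting single-core transformers other than the isolating ones, we have proved that:
\begin{enumerate}
\item the worst-case number of transformers needed for optimal control on a graph $\Gamma$ is exactly $\tau(\Gamma)$, which lies between the genus and twice the genus;
\item on graphs of bounded degree, accepting a relative loss $\varepsilon$ lowers this number by at most $O(\sqrt\varepsilon\,m)$, and this order of saving is attained for the networks $N_\rho(\Gamma)$ on some graphs;
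\item the planar graphs are the only ones on which controllers with no counted transformers are always optimal, or even always within a factor $1+10^{-9}$ of optimal.
\end{enumerate}
We have not determined whether the logarithm in Theorem~\ref{thm:2} is needed for graphs of large degree, nor the largest loss that controllers without transformers can be forced to incur on an RC network.

\begin{thebibliography}{99}

\bibitem{AS06} L.~Abrams and D.~C. Slilaty, \emph{Algebraic characterizations of graph imbeddability in surfaces and pseudosurfaces}, J. Knot Theory Ramifications \textbf{15} (2006).

\bibitem{Blo46} A.~Bloch, \emph{On methods for the construction of networks dual to non-planar networks}, Proc. Phys. Soc. \textbf{58} (1946).

\bibitem{Edm65} J.~Edmonds, \emph{On the surface duality of linear graphs}, J. Res. Nat. Bur. Standards \textbf{69B} (1965).

\bibitem{Fos49} R.~M. Foster, \emph{The average impedance of an electrical network}, Reissner Anniversary Volume: Contributions to Applied Mechanics, 1949.

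\bibitem{KR93} D.~J. Klein and M.~Randi\'c, \emph{Resistance distance}, J. Math. Chem. \textbf{12} (1993).

\bibitem{LPS88} A.~Lubotzky, R.~Phillips and P.~Sarnak, \emph{Ramanujan graphs}, Combinatorica \textbf{8} (1988).

\bibitem{MT01} B.~Mohar and C.~Thomassen, \emph{Graphs on Surfaces}, Johns Hopkins University Press, 2001.

\bibitem{Pat22} R.~Pates, \emph{Passive and reciprocal networks: From simple models to simple optimal controllers}, arXiv:2201.12228 (2022).

\bibitem{PBR19} R.~Pates, C.~Bergeling and A.~Rantzer, \emph{On the optimal control of relaxation systems}, arXiv:1909.07219 (2019).

\bibitem{RS24} N.~Robertson and P.~Seymour, \emph{Excluding sums of Kuratowski graphs}, arXiv:2405.05384 (2024).

\bibitem{Wei77} L.~Weinberg, \emph{Matroids, generalized networks, and electric network synthesis}, J. Combin. Theory Ser. B \textbf{23} (1977).

\bibitem{Whi32} H.~Whitney, \emph{Non-separable and planar graphs}, Trans. Amer. Math. Soc. \textbf{34} (1932).

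\end{thebibliography}

\end{document}
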